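\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetKwInput{kwInit}{Initialization}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\PC}{\mathcal{P}^{\mathrm{CVaR}}}
\newcommand{\PR}{\mathcal{P}^{\mathcal{R}}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\medskip\noindent\emph{$\bullet$ #1:}}

\title{The Optimal Sample Complexity of Optimization with\\ Conditional Value at Risk Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex programs whose objective and $m$ constraints are conditional values at risk (CVaR) of random functions. When all tail probabilities equal $\tau$, the guarantee of Madavan and Bose for their online primal-dual method calls for at least order $m^4/(\tau^2\ve^2)$ samples to reach accuracy $\ve$. Under the same assumptions, we give an online method that needs $O(\log(m+1)/(\tau\ve^2))$ samples, and we prove that this order is optimal. A second method works in batches and uses a bound on the distance to a solution. It needs no Lagrange multipliers, succeeds with high probability, and gives every function the accuracy appropriate to its own risk level. This identifies, up to universal constants, all vectors of tolerances attainable from a given number of samples. The second guarantee holds for arbitrary law-invariant convex risk measures in the objective and in each constraint. None of the bounds contains the dimension or a logarithm of the accuracy or of the risk levels.
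\end{abstract}

\section{Introduction}

This paper determines how many samples are needed to solve
\begin{align*}
\PC:\quad &\underset{x\in\X}{\text{minimize}} && F(x):=\CVaR_\alpha[f_\omega(x)],\\
&\text{subject to} && G^i(x):=\CVaR_{\beta^i}[g^i_\omega(x)]\le0,\quad i=1,\dots,m.
\end{align*}
Here $\X\subseteq\mathbb R^n$ is closed and convex, $m\ge1$, and $\alpha,\beta^i\in[0,1)$. The functions are convex in $x$ and integrable in $\omega$, and $\nabla$ denotes a measurable choice of subgradient. The law of $\omega$ is available only through independent samples. We write $F_\star$ for the optimal value and put
\[
g^0_\omega:=f_\omega,\qquad \tau_0:=1-\alpha,\qquad \tau_i:=1-\beta^i,\qquad \tau_{\min}:=\min_{0\le i\le m}\tau_i .
\]
The letter $c$ denotes a positive universal constant that may change between occurrences. CVaR is given by the formula of Rockafellar and Uryasev \cite{RU},
\begin{equation}\label{eq:RU}
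\tau\,\CVaR_{1-\tau}[Y]=\inf_{u\in\mathbb R}\big\{\tau u+\E[Y-u]^+\big\}.
\end{equation}

Madavan and Bose \cite{MB} use \eqref{eq:RU} to turn $\PC$ into a problem with expectation constraints, with one extra threshold variable per function. Their Theorem 3.1 bounds the expected suboptimality and constraint violation of a primal-dual method by $\eta(\alpha,\beta)/\sqrt K$ after $K$ iterations. Suppose that all $\tau_i$ equal $\tau$. Their constants then satisfy $P_1\ge4m$, $P_3\ge16m^2/\tau^2$ and $\eta\ge P_1\sqrt{P_3}/4$ for every admissible step size. The theorem therefore certifies accuracy $\ve$ only when $K\ge16m^4/(\tau^2\ve^2)$.

Other work addresses parts of this cost. Without constraints, Levy et al.\ \cite{Levy} minimize CVaR with $1/(\tau\ve^2)$ samples up to logarithmic factors, and they prove a lower bound of that order. For expectation constraints, the rate $\ve^{-2}$ is attained in \cite{LZ,BDL}. Abronin et al.\ \cite{AGD} obtain polylogarithmic dependence on $m$ in a gradient-free model under Slater's condition, together with a $\log m$ lower bound. Yu et al.\ \cite{YLL} treat one constraint on a compact domain with no constraint qualification, at the price of a factor $\log K$ in the violation. Two obstacles arise when such results are applied through \eqref{eq:RU}. The subgradients of the reformulated problem have second moments as large as $\tau^{-2}$, and the thresholds add a term of order $m$ to the squared diameter of the domain. We know of no earlier guarantee for $\PC$ that avoids both.

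In Section \ref{sec:online}, we give an online primal-dual method that avoids both obstacles under the assumptions of \cite[Theorem 3.1]{MB}. It draws one sample per iteration and needs no bound on the primal or dual solution. Its complexity is $O(\log(m+1)/(\tau_{\min}\ve^2))$, with a constant that depends only on the scale of the functions and the size of a primal-dual solution.

In Section \ref{sec:batch}, we allow batches of samples to be reused, and we assume a known bound on the distance to a solution. With probability at least $1-\sum_i\delta_i$, the error in the $i$-th function is then $O(\sqrt{\log(e/\delta_i)/(\tau_iK)})$, whether or not multipliers exist. We prove this for general law-invariant convex risk measures, which need not have a representation like \eqref{eq:RU}. We then show that the results of both sections are optimal for $\PC$. Section \ref{sec:conc} lists what remains open.

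\section{An online algorithm for $\PC$ and its analysis}\label{sec:online}

The following is \cite[Assumption 3.1]{MB}, with $B$ a common upper bound on its constants.

\begin{assumption}\label{as:1}\
\begin{enumerate}[label=(\alph*)]
\item Almost surely, $\|\nabla g^i_\omega(x)\|\le B$ for all $x\in\X$ and $i=0,\dots,m$.
\item Almost surely, $|g^i_\omega(x)|\le B$ for all $x\in\X$ and $i=1,\dots,m$.
\item The Lagrangian $F(x)+\sum_{i=1}^m z^iG^i(x)$ has a saddle point $(x_\star,z_\star)\in\X\times\mathbb R^m_+$.
\end{enumerate}
\end{assumption}

Algorithm \ref{alg:1} is written for $B=1$. In general it is applied to the functions divided by $B$, which does not change $(x_\star,z_\star)$. It uses $h^i_\omega(x,u):=\tau_iu+[g^i_\omega(x)-u]^+$ and the parameters
\[
L:=\log(em),\qquad \eta_i:=\sqrt{\frac{L}{\tau_iK}},\qquad \bar\eta:=\sqrt{\frac{L}{\tau_{\min}K}},\qquad z^0:=\frac1{\tau_0K\bar\eta}.
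\]

\begin{algorithm}[ht]
\kwInit{Choose $x_1\in\X$. Set $u_1^i=0$ for $i\ge0$, $w_1^i=A_0^i=1/m$ for $i\ge1$, and $S_0=1$.}
\For{$k=1,\dots,K$}{
Call $i\ge1$ \emph{active} if $\eta_iS_{k-1}\le1/100$. Set $z_k^i=\eta_iw_k^i$ if $i$ is active and $z_k^i=0$ otherwise. Set $z_k^0=z^0$.

Sample $\omega_k$. For $i\ge0$, set $I_k^i=\ind\{g^i_{\omega_k}(x_k)>u_k^i\}$ and $h_k^i=h^i_{\omega_k}(x_k,u_k^i)$.

For $i\ge1$, set $A_k^i=\big[(A_{k-1}^i)^2+(z_k^i)^2(\tau_i+I_k^i)\big]^{1/2}$. Set $S_k=\sum_{i=1}^mA_k^i$.

With $v_k=\sum_{i=0}^mz_k^iI_k^i\nabla g^i_{\omega_k}(x_k)$, update
\begin{align*}
x_{k+1}&=\operatorname{proj}_\X(x_k-v_k),\\
u^0_{k+1}&=u^0_k+z^0(I^0_k-\tau_0),\\
u^i_{k+1}&=u^i_k+(z_k^i/A_k^i)(I^i_k-\tau_i), && i\ge1,\\
w^i_{k+1}&=w^i_k+z^i_kh^i_k-24S_{k-1}(A^i_k-A^i_{k-1}), && i\ge1.
\end{align*}
}
\Return $\bar x=\frac1K\sum_{k=1}^Kx_k$.
\caption{Online primal-dual method for $\PC$.}\label{alg:1}
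\end{algorithm}

Let $u^i_\star$ attain the infimum in \eqref{eq:RU} for $Y=g^i_\omega(x_\star)$ and $\tau=\tau_i$. For $i\ge1$, we can and do take $|u_\star^i|\le B$. For $i=0$, the infimum is attained when $\alpha>0$. When $\alpha=0$, no threshold is needed, and we set $h^0_\omega(x,u)=f_\omega(x)$, $I_k^0=1$ and $u_\star^0=0$ throughout. Define
\[
P:=\|x_1-x_\star\|^2+(u_\star^0/B)^2,\qquad \Gamma:=2+\sqrt P+\|z_\star\|_1 .
\]
These quantities play the role of $P_1$ in \cite{MB}. The algorithm uses neither of them.

\begin{theorem}[Convergence result for $\PC$]\label{thm:1}
Suppose Assumption \ref{as:1} holds and $K\ge1/\tau_0$. The output of Algorithm \ref{alg:1} satisfies
\begin{align}
\E[F(\bar x)]-F_\star&\le B\,(P+14)\sqrt{\frac{\log(em)}{\tau_{\min}K}},\label{eq:F}\\
\E\Big[\max_{1\le i\le m}\sqrt{\tau_i}\,[G^i(\bar x)]^+\Big]&\le c\,B\,\Gamma\log\Gamma\,\sqrt{\frac{\log(em)}{K}}.\label{eq:G}
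\end{align}
\end{theorem}

The closest earlier algorithm is that of Yu et al.\ \cite{YLL}. Building on the exponential potential of Sinha and Vaze \cite{SV}, they subtract a term from the dual update in order to offset the primal regret. A related cancellation appears in \cite{ZC}. The last term of our $w$-update is a version of this device. Multiplicative wealth updates come from coin betting \cite{OP}, and the threshold steps are of AdaGrad type \cite{DHS}.

Three features adapt these ideas to $\PC$. First, each multiplier pays for the regret of its own threshold, so that the $m$ thresholds cost only $\log m$. Second, the factor $S_{k-1}$ makes the total payment quadratic, which permits a constant primal step on an unbounded domain. Third, the payment depends on the exceedances $I_k^i$ only through a weighted count, and the threshold update controls exactly this count. That is what replaces $\tau^{-2}$ by $\tau^{-1}$. An unweighted identity of this kind is used for conformal prediction by Gibbs and Cand\`es \cite{GC}.

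\subsection{Proof of Theorem \ref{thm:1}}

Take $B=1$. There are four steps.
\begin{enumerate}[label=(\alph*)]
\item We show that $w_k^i>0$, $|u_k^i|\le2$ and $S_k\le2S_{k-1}$ for $i\ge1$.
\item With $W:=\sum_{i=1}^mw^i_{K+1}$, $S:=S_K\ge1$ and $V:=\E[W+S^2]$, we prove
\begin{equation}\label{eq:diss}
\frac{\E[F(\bar x)]-F_\star}{\bar\eta}+V\le P+14 .
\end{equation}
\item We bound the constraint violation by
\begin{equation}\label{eq:viol}
\Lambda:=\E\Big[\max_{i\ge1}\,[G^i(\bar x)]^+/\eta_i\Big]\le c\sqrt{V\log(eV)} .
\end{equation}
\item We use the saddle point to bound $V$.
\end{enumerate}
Write $\E_k$ for expectation conditional on $\omega_1,\dots,\omega_{k-1}$. These samples determine $x_k$, $u_k^i$ and $z_k^i$. When a single constraint is under discussion, we drop its index.

\step{Step (a) -- Pathwise bounds}
A constraint that becomes inactive stays inactive, and its variables stop changing. Consider an active constraint, so that $\eta\le1/100$, and assume inductively that $w_k>0$ and $|u_k|\le2$.

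Since $(I_k-\tau)^2\le\tau+I_k$, the threshold moves by at most one. It increases only if $u_k<1$ and decreases only if $u_k\ge-1$. Hence $|u_{k+1}|\le2$. From $[y]^+\ge\tau y$ and the two possible values of $I_k$, we also get
\begin{equation}\label{eq:h}
-\tau\le h_k\le3\min\{1,\tau+I_k\}.
\end{equation}
Because $A_k-A_{k-1}\le\sqrt2\,z_k$, the dual update reads
\begin{equation}\label{eq:w}
w_{k+1}=w_k(1+\eta h_k-t_k),\qquad t_k:=\frac{24S_{k-1}(A_k-A_{k-1})}{w_k}\in[0,0.34].
\end{equation}
The factor in parentheses exceeds $1/2$, so $w_{k+1}>0$. Moreover, \eqref{eq:h} gives
\[
(\eta w_{k+1})^2\le z_k^2(1+\eta[h_k]^+)^2\le z_k^2(1+\tau+I_k)=(\eta w_k)^2+A_k^2-A_{k-1}^2 .
\]
As $\eta w_1\le A_0$, it follows that $z_k\le A_{k-1}$ for all $k$. Therefore $A_k\le2A_{k-1}$ for every constraint, and $S_k\le2S_{k-1}$.

\step{Step (b) -- Proof of \eqref{eq:diss}}
The function $h^i_{\omega_k}$ is jointly convex, with subgradient $(I_k^i\nabla g^i_{\omega_k}(x_k),\,\tau_i-I_k^i)$ at $(x_k,u_k^i)$. Thus
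\begin{equation}\label{eq:lin}
\sum_{k}\sum_{i=0}^mz_k^i\big[h_k^i-h^i_{\omega_k}(x_\star,u^i_\star)\big]
\le\sum_k\langle v_k,x_k-x_\star\rangle+\sum_{i=0}^m\underbrace{\sum_kz_k^i(\tau_i-I_k^i)(u_k^i-u_\star^i)}_{=:R_i}.
\end{equation}
Put $n_0:=(z^0)^2\sum_kI_k^0$. Minkowski's inequality gives $\sum_k(\sum_{i\ge1}z_k^iI_k^i)^2\le S^2$. Since projection is nonexpansive,
\[
\sum_k\langle v_k,x_k-x_\star\rangle\le\tfrac12\|x_1-x_\star\|^2+\tfrac12\sum_k\|v_k\|^2\le\tfrac12\|x_1-x_\star\|^2+n_0+S^2 .
\]
For $i\ge1$, expand the square in the threshold update. As $|u_k-u_\star|\le3$ and $A_k$ is nondecreasing,
\[
R_i\le\sum_k\frac{A_k}2\big[(u_k-u_\star)^2-(u_{k+1}-u_\star)^2\big]+\sum_k\frac{A_k^2-A_{k-1}^2}{2A_k}\le\frac92A_K+A_K .
\]
Hence $\sum_{i\ge1}R_i\le6S^2$.

For the objective, note that $(z^0)^2\tau_0K\le1$, and so $z^0\le1$. Let $d:=|u^0_{K+1}-u^0_\star|$. Summing the $u^0$-update gives
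\[
n_0=(z^0)^2\tau_0K+z^0u^0_{K+1}\le1+|u_\star^0|+d .
\]
Expanding the square in the same update gives $R_0\le\frac12(u_\star^0)^2-\frac12d^2+\frac12(1+n_0)$. Using $\frac32y\le\frac12y^2+\frac98$ for $y=d$ and $y=|u_\star^0|$, we obtain $R_0+n_0\le(u_\star^0)^2+5$. The right side of \eqref{eq:lin} is therefore at most $P+5+7S^2$.

By step (a), $S_k^2-S_{k-1}^2\le3S_{k-1}(S_k-S_{k-1})$. Summing the $w$-updates yields
\[
\sum_k\sum_{i\ge1}z_k^ih_k^i=W-1+24\sum_kS_{k-1}(S_k-S_{k-1})\ge W+8S^2-9 .
\]
Consequently,
\[
z^0\sum_k\big[h_k^0-h^0_{\omega_k}(x_\star,u_\star^0)\big]+W+S^2\le P+14+\sum_k\sum_{i\ge1}z_k^i\,h^i_{\omega_k}(x_\star,u_\star^i).
\]
All iterates are bounded for fixed $K$, so we may take expectations. The last sum has nonpositive mean, because $\E_k h^i_{\omega_k}(x_\star,u_\star^i)=\tau_iG^i(x_\star)\le0$. By \eqref{eq:RU}, the $k$-th bracket has conditional mean at least $\tau_0(F(x_k)-F_\star)$. Convexity of $F$ and $z^0\tau_0K=1/\bar\eta$ give \eqref{eq:diss}, which implies \eqref{eq:F}.

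\step{Step (c) -- Proof of \eqref{eq:viol}}
For each constraint with $\eta\le1/100$, put $H_k:=\E_kh_k\ge\tau G(x_k)$. The bounds \eqref{eq:h} hold at every iteration and imply $h_k^2\le3h_k+4\tau$. Since $1/(1+y)\le1-y+2y^2$ for $y\ge-1/2$,
\[
\E_k\frac1{1+\eta h_k}\le\exp\big(-\eta(1-6\eta)H_k+8\eta^2\tau\big).
\]
Hence the product
\[
M:=\prod_{k=1}^K\frac{\exp(\eta(1-6\eta)H_k-8\eta^2\tau)}{1+\eta h_k}
\]
has mean at most one. Let $\bar M$ be the sum of these products over all such constraints, so that $\E\bar M\le m$.

Now fix a sample path. A constraint that is ever inactive satisfies $G(\bar x)\le1\le100\eta S$. Consider one that is active throughout, and put $\gamma_k:=z_k/A_k$. From $A_k-A_{k-1}\le(A_k^2-A_{k-1}^2)/A_k$ we get
\[
t_k\le24S\eta\,\gamma_k(\tau+I_k).
\]
Summing the threshold update gives the weighted count of exceedances,
\[
\sum_k\gamma_k(\tau+I_k)=u_{K+1}+2\tau\sum_k\gamma_k .
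\]
Also $\tau\sum_k\gamma_k^2\le\sum_k(A_k^2-A_{k-1}^2)/A_k^2\le2\log(mS)$. The Cauchy--Schwarz inequality and $\eta^2\tau K=L$ now give
\[
\sum_kt_k\le48S\eta\Big(1+\sqrt{2\tau K\log(mS)}\Big)\le cLS\sqrt{\log(eS)} .
\]
By \eqref{eq:w}, $\log(1+\eta h_k)\le\log(w_{k+1}/w_k)+2t_k$. Thus
\[
\eta(1-6\eta)\sum_kH_k\le\log M+8L+\log(mW)+2\sum_kt_k .
\]
By convexity, $\eta\sum_kH_k\ge LG(\bar x)/\eta$. We conclude that every constraint, active or not, satisfies
\[
\frac{[G^i(\bar x)]^+}{\eta_i}\le c\Big(\frac{\log(1+\bar M)}L+\log(1+W)+S\sqrt{\log(eS)}\Big).
\]
Jensen's inequality bounds the means of the first two terms in parentheses by $1$ and $\log(1+V)$. The mean of the third is at most $\sqrt{\E S^2\;\E\log(eS)}\le\sqrt{V\log(eV)}$. This proves \eqref{eq:viol}.

\step{Step (d) -- Combining steps (b) and (c)}
The saddle point gives $F(x)-F_\star\ge-\sum_iz_\star^iG^i(x)$ on $\X$. Hence $\E[F(\bar x)]-F_\star\ge-\|z_\star\|_1\bar\eta\Lambda$, and
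\[
V\le P+14+c\|z_\star\|_1\sqrt{V\log(eV)} .
\]
This implies $V\le c\Gamma^2\log(eV)$. Since $\log(eV)\le2\sqrt V$, we get $V\le c\Gamma^4$, and then $\log(eV)\le c\log\Gamma$. Substituting in \eqref{eq:viol} gives $\Lambda\le c\Gamma\log(eV)\le c\Gamma\log\Gamma$, which is \eqref{eq:G}. \qed

\section{A batch algorithm for law-invariant risks and its analysis}\label{sec:batch}

We next remove the dependence on multipliers and decouple the risk levels, for a larger class of problems. Let $q_Y$ be the nonincreasing, left-continuous quantile function of an integrable random variable $Y$. Recall that
\begin{equation}\label{eq:Q}
Q_\tau(Y):=\tau\,\CVaR_{1-\tau}[Y]=\int_0^\tau q_Y(r)\,dr=\max\{\E[\zeta Y]:0\le\zeta\le1,\ \E\zeta=\tau\}.
\end{equation}
A \emph{spectrum} is a function $\sigma(r)=\nu([r,1])$, where $\nu$ is a finite nonnegative measure on $(0,1]$ with $\int\tau\,d\nu(\tau)=1$. Its norm $\|\sigma\|$ in $L^2(0,1)$ is at least one. Define
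\begin{equation}\label{eq:R}
\rho_\sigma(Y):=\int Q_\tau(Y)\,d\nu(\tau),\qquad
\mathcal R_i(Y):=\sup_{\sigma\in\Sigma_i}\{\rho_\sigma(Y)-\kappa_i(\sigma)\},
\end{equation}
where $\Sigma_i$ is any nonempty set of spectra and $\kappa_i:\Sigma_i\to\mathbb R$ is bounded below. By Kusuoka's representation and its convex extension \cite{Kus,FS}, every law-invariant convex risk measure on the bounded random variables of an atomless space has this form. Our proofs use only \eqref{eq:R}. We study
\[
\PR:\quad\underset{x\in\X}{\text{minimize}}\ \ \mathcal R_0(g^0_\omega(x)),\qquad\text{subject to}\ \ \mathcal R_i(g^i_\omega(x))\le0,\quad i=1,\dots,m,
\]
and again denote the optimal value by $F_\star$. The problem $\PC$ is the case where $\kappa_i=0$ and $\Sigma_i$ consists of the single spectrum $\tau_i^{-1}\ind_{(0,\tau_i]}$, whose norm is $\tau_i^{-1/2}$.

\begin{assumption}\label{as:2}\
\begin{enumerate}[label=(\alph*)]
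\item Almost surely, $\|\nabla g^i_\omega(x)\|\le C_i$ and $|g^i_\omega(x)|\le D_i$ for all $x\in\X$ and $i=0,\dots,m$, where $C_i>0$. If $\Sigma_0$ consists of a single CVaR spectrum, the bound on $|g^0_\omega|$ is not required, and we set $D_0=0$.
\item An optimal solution $x_\star$ lies within a known distance $R>0$ of a known point $x_0\in\X$.
\end{enumerate}
\end{assumption}

Put $B_i:=C_iR+D_i$. Given an integer $K\ge2$ and $\delta_0,\dots,\delta_m\in(0,1)$, set
\begin{gather*}
T:=\lceil\log_2K\rceil,\qquad r_t:=2^{-t}R,\qquad N_t:=\lceil2^{-t/4}K\rceil,\qquad p_{i,t}:=\log(1/\delta_i)+t+4,\\
\ve_{i,t}:=c_1B_i2^{-t/4}\sqrt{p_{i,t}/N_t},\qquad s_{i,t}:=\ve_{i,0}+33\sum_{j<t}\ve_{i,j},
\end{gather*}
where $c_1$ is a universal constant fixed in the proof. A hat indicates evaluation under the empirical distribution of the most recent batch. Algorithm \ref{alg:2} maintains a ball with center $x_t$ and radius $r_t$, and estimates $e^i_t(\sigma)$ of the risks at its center.

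\begin{algorithm}[ht]
\kwInit{Draw $K$ samples and set $e_0^i(\sigma)=\wh\rho_\sigma(g^i(x_0))$.}
\For{$t=0,\dots,T-1$}{
Draw $N_t$ fresh samples. On $\X_t:=\{x\in\X:\|x-x_t\|\le r_t\}$, define
\begin{align*}
\wh H^i_t(x,\sigma)&=e^i_t(\sigma)+\wh\rho_\sigma(g^i(x))-\wh\rho_\sigma(g^i(x_t))-\kappa_i(\sigma),\\
\wh\Phi_t(x,\lambda)&=\sup_{i\ge0,\ \sigma\in\Sigma_i}\frac{\wh H^i_t(x,\sigma)-\lambda\ind\{i=0\}-\|\sigma\|s_{i,t}}{\|\sigma\|\ve_{i,t}}+\frac{32\|x-x_t\|^2}{r_t^2}.
\end{align*}

Let $(x_{t+1},\lambda_t)$ minimize $\lambda$ over $\X_t\times\mathbb R$ subject to $\wh\Phi_t(x,\lambda)\le33$. If this program is infeasible, set $x_{t+1}=x_t$.

Draw $N_t$ fresh samples and set $e^i_{t+1}(\sigma)=e^i_t(\sigma)+\wh\rho_\sigma(g^i(x_{t+1}))-\wh\rho_\sigma(g^i(x_t))$.
}
\Return $x_T$.
\caption{Localization method for $\PR$.}\label{alg:2}
\end{algorithm}

The function $\wh\Phi_t$ is finite, Lipschitz, jointly convex and strongly convex in $x$. It is nonincreasing in $\lambda$ and tends to infinity, uniformly in $x$, as $\lambda\to-\infty$. A feasible subproblem therefore has a unique solution. For $\PC$, it is a finite convex program by \eqref{eq:RU}.

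\begin{theorem}[Convergence result for $\PR$]\label{thm:2}
Suppose Assumption \ref{as:2} holds. Algorithm \ref{alg:2} draws at most $16K$ samples. With probability at least $1-\sum_{i=0}^m\delta_i$, its output satisfies
\begin{equation}\label{eq:main}
\rho_\sigma(g^i_\omega(x_T))-\kappa_i(\sigma)\le F_\star\ind\{i=0\}+c\,\|\sigma\|\,B_i\sqrt{\frac{\log(e/\delta_i)}K}
\end{equation}
simultaneously for all $i=0,\dots,m$ and all $\sigma\in\Sigma_i$. For $\PC$, this reads
\[
F(x_T)-F_\star\le c\,C_0R\sqrt{\frac{\log(e/\delta_0)}{(1-\alpha)K}},\qquad
G^i(x_T)\le c\,(C_iR+D_i)\sqrt{\frac{\log(e/\delta_i)}{(1-\beta^i)K}}.
\]
\end{theorem}

The error bound for each function involves no parameter of any other function. Whenever $\sup_{\sigma\in\Sigma_i}\|\sigma\|$ is finite, \eqref{eq:main} gives the rate $K^{-1/2}$ for $\mathcal R_i$ itself. The size of $\Sigma_i$ does not enter. For example, the requirement that $\CVaR_{1-\tau}[g_\omega(x)]\le b(\tau)$ for every $\tau\in(0,1]$, with an arbitrary bounded function $b$, counts as one constraint. Each level is then met with the same guarantee as if it had been imposed alone.

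Earlier bounds for sample average approximation with stochastic constraints, such as \cite{OT}, involve the metric complexity of the domain. Liu and Tong \cite{LT} remove that dependence for expected-value objectives over known sets. Bartl and Tangpi \cite{BT} give rates for plug-in estimation of law-invariant risks. For stochastic dominance constraints, which are particular continua of CVaR constraints, the analysis of Dai et al.\ \cite{Dai} uses about $\ve^{-2}$ samples in each of about $\ve^{-2}$ iterations.

Our proof borrows three ideas. The sequence of regularized problems on shrinking balls follows iterative localization \cite{FKT}. Bounding a sampled convex problem from below by a fixed linearization follows \cite{GJN}. The recursion for $e_t^i$ resembles recursive variance reduction \cite{SARAH}. The main additional ingredient is Lemma \ref{lem:emp}, which shows that the error in empirical risk increments decays as a power of the radius, with no logarithmic loss over the spectra.

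\subsection{Proof of Theorem \ref{thm:2}}

There are three steps.
\begin{enumerate}[label=(\alph*)]
\item We bound the sampling error of $\rho_\sigma$ on a small set.
\item We show that each stage halves the radius and retains a nearly optimal, nearly feasible point.
\item We add up the errors, failure probabilities and sample sizes.
\end{enumerate}

\step{Step (a) -- Sampling error on a small set}
Let $\wh\E$ be the average over $N$ samples, and let $\|\cdot\|_p$ be the $L^p$ norm with respect to the draw of those samples. We use the following consequence of \cite[Theorem 4.1]{Pin}. If $A$ takes values in a Euclidean space, $\|A\|\le b$, $\E\|A\|^2\le v^2$ and $p\ge2$, then
\begin{equation}\label{eq:bern}
\big\|(\wh\E-\E)A\big\|_p\le c\big(v\sqrt{p/N}+bp/N\big).
\end{equation}
If $A$ is real and is sampled jointly with a uniform variable $U$ on $(0,1)$, then also
\begin{equation}\label{eq:max}
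\Big\|\sup_{J\text{ interval}}\big|(\wh\E-\E)[A\,\ind\{U\in J\}]\big|\Big\|_p\le c\big(v\sqrt{p/N}+bp/N\big).
\end{equation}
To see this, symmetrize with independent signs, condition on the samples, and order them by $U$. Each interval sum is a difference of two partial sums. Doob's inequality bounds their maximum by the full signed sum in $L^p$, and \eqref{eq:bern} applies to that sum.

For the analysis only, attach an independent uniform variable $\vartheta$ to each $\omega$. The \emph{rank} of $Y$ is $U=\Pr\{Y>y\}+\vartheta\Pr\{Y=y\}$, evaluated at $y=Y$. It is uniform, and $Y=q_Y(U)$ almost surely. Thus $\zeta=\ind\{U\le\tau\}$ attains the maximum in \eqref{eq:Q}. We also use that $|Y-Y'|\le a$ implies $|q_Y-q_{Y'}|\le a$.

\begin{lemma}\label{lem:emp}
Let $M\ge1$ be an integer, $p\ge4$, and $\X'\subseteq\X$. Suppose that $g_\omega$ is convex, with $\|\nabla g_\omega\|\le C$ and $|g_\omega|\le B$ on $\X$, and that $C\operatorname{diam}(\X')\le a:=2B/M$. Put $\Delta:=BM^{-1/4}\sqrt{p/N}$. There is a universal constant $c_0$ such that the following hold.
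\begin{enumerate}[label=(\roman*)]
\item For fixed $y,y'\in\X'$, with $Y=g(y)$ and $Y'=g(y')$,
\[
\Big\|\sup_\sigma\frac{|(\wh\rho_\sigma-\rho_\sigma)(Y)-(\wh\rho_\sigma-\rho_\sigma)(Y')|}{\|\sigma\|}\Big\|_p\le c_0\Delta .
\]
\item For fixed $y\in\X'$ and $\sigma$, the function $x\mapsto\rho_\sigma(g(x))$ has a deterministic subgradient $v$ at $y$ with
\[
\Big\|\sup_{x\in\X'}\big\{\wh\rho_\sigma(g(y))+\langle v,x-y\rangle-\wh\rho_\sigma(g(x))\big\}\Big\|_p\le c_0\|\sigma\|\Delta .
\]
\item If $M=1$, then (i) also holds with $Y'=0$.
\end{enumerate}
When $\sigma$ is restricted to a single CVaR spectrum, (i) and (ii) hold for integrable $g$ without the assumption $|g_\omega|\le B$.
\end{lemma}

\begin{proof}[Proof of (i) and (iii)]
We use only $|Y|,|Y'|\le B$ and $|Y-Y'|\le a\le2B$. For $j\ge0$, put $b_j:=2^{-j}$ and
\[
d(\tau):=(\wh Q_\tau-Q_\tau)(Y)-(\wh Q_\tau-Q_\tau)(Y'),\qquad E_j:=b_j^{-1/2}\sup_{b_j/2<\tau\le b_j}|d(\tau)|.
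\]
We claim that
\begin{equation}\label{eq:two}
\sup_j\|E_j\|_p\le ca\sqrt{p/N},\qquad\sum_j\|E_j\|_p\le cB\sqrt{p/N}.
\end{equation}
Since $|d(\tau)|\le2a\tau$, the terms with $b_j\le p/N$ sum to at most $ca\sqrt{p/N}$. It remains to treat $b_j>p/N$.

For the first bound, let $D=Y-Y'$ and $Y_\theta=Y'+\theta D$, and let $U_\theta$ be the rank of $Y_\theta$. By \eqref{eq:Q}, the convex function $\theta\mapsto Q_\tau(Y_\theta)$ has subgradient $\E[D\,\ind\{U_\theta\le\tau\}]$. Its empirical version has subgradient $\wh\E[D\zeta]$, where $\zeta\in[0,1]$ assigns total weight $N\tau$ to the samples in increasing order of $U_\theta$. On the sample, one of $\zeta$ and $\ind\{U_\theta\le\tau\}$ dominates the other. Hence
\[
\wh\E\big|\zeta-\ind\{U_\theta\le\tau\}\big|=\big|(\wh\E-\E)\ind\{U_\theta\le\tau\}\big| .
\]
Integrating the subgradients gives
\[
|d(\tau)|\le\int_0^1\Big(\big|(\wh\E-\E)[D\,\ind\{U_\theta\le\tau\}]\big|+a\big|(\wh\E-\E)\ind\{U_\theta\le\tau\}\big|\Big)d\theta .
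\]
Apply \eqref{eq:max} to $D\,\ind\{U_\theta\le b_j\}$ and $a\,\ind\{U_\theta\le b_j\}$, and use Minkowski's inequality in $\theta$. This gives $\|E_j\|_p\le cab_j^{-1/2}(\sqrt{b_jp/N}+p/N)\le ca\sqrt{p/N}$.

For the second bound, let $\pi(u):=\Pr\{Y>u\}$. Then
\[
Q_\tau(Y)=-B\tau+\int_{-B}^B\min\{\pi(u),\tau\}\,du,
\]
and the same holds with hats. Values of $u$ with $\pi(u)=0$ contribute nothing. For the others, and for $\tau\le b_j$,
\[
\big|\min\{\wh\pi,\tau\}-\min\{\pi,\tau\}\big|\le\min\{1,b_j/\pi\}\,|\wh\pi-\pi| .
\]
The only case that needs checking is $\wh\pi<\tau<\pi$, where $\tau-\wh\pi\le(\tau/\pi)(\pi-\wh\pi)$. By \eqref{eq:bern}, the $L^p$ norm of the right side, multiplied by $b_j^{-1/2}$, is at most
\[
c\sqrt{p/N}\,\Big(\min\big\{\sqrt{\pi/b_j},\sqrt{b_j/\pi}\big\}+\sqrt{p/(Nb_j)}\Big).
\]
The sum of these terms over $b_j>p/N$ is at most $c\sqrt{p/N}$, uniformly in $u$. Integrating in $u$ and repeating the argument for $Y'$ completes the proof of \eqref{eq:two}.

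For any spectrum, put $\nu_j:=\nu((b_j/2,b_j])$. Since $\sigma\ge\nu_j$ on $(b_j/4,b_j/2]$, we have $\sum_j\nu_j^2b_j\le4\|\sigma\|^2$. Therefore
\[
\Big|\int d(\tau)\,d\nu(\tau)\Big|\le\sum_j\nu_j\sqrt{b_j}\,E_j\le2\|\sigma\|\Big(\sum_jE_j^2\Big)^{1/2}.
\]
By \eqref{eq:two}, the last factor has $L^p$ norm at most $(\sum_j\|E_j\|_p^2)^{1/2}\le c\sqrt{aB}\sqrt{p/N}\le c\Delta$. A single CVaR spectrum involves only one $j$. In that case the first bound in \eqref{eq:two} suffices, and it did not use $|Y|,|Y'|\le B$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $U$ be the rank of $Y=g(y)$, and set
\[
v:=\E[\sigma(U)\nabla g(y)]=\int\E[\nabla g(y)\,\ind\{U\le\tau\}]\,d\nu(\tau).
\]
This is a subgradient by \eqref{eq:Q} and the convexity of $g$. The expression in braces in (ii) is an integral against $\nu$, whose integrand is at most $2a\tau$. With $s:=Mp/N$, the levels $\tau\le s$ thus contribute at most
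\[
2a\int_{\tau\le s}\tau\,d\nu(\tau)\le2a\int_0^{\min\{s,1\}}\sigma(r)\,dr\le2a\|\sigma\|\sqrt s\le4\|\sigma\|\Delta .
\]
Let $\nu'$ be the restriction of $\nu$ to $\tau>s$, which we may assume is nonzero, and put $\sigma'(r):=\nu'([r,1])$. Then $\sigma'\le\sigma$ and $\sigma'\le\sigma(s)\le\|\sigma\|/\sqrt s$.

Fix $x\in\X'$, and write $Y_x:=g(x)$ and $\wh\tau:=\wh\E\,\ind\{U\le\tau\}$. By \eqref{eq:Q} for the empirical distribution,
\[
\wh Q_{\wh\tau}(Y)=\wh\E[Y\,\ind\{U\le\tau\}],\qquad\wh Q_{\wh\tau}(Y_x)\ge\wh\E[Y_x\,\ind\{U\le\tau\}].
\]
Moving the level from $\wh\tau$ to $\tau$ gives
\[
\wh Q_\tau(Y_x)-\wh Q_\tau(Y)\ge\big\langle\wh\E[\nabla g(y)\,\ind\{U\le\tau\}],x-y\big\rangle-(\wh\tau-\tau)\varphi_x(\tau),
\]
where
\[
\varphi_x(\tau):=\int_0^1(\wh q_{Y_x}-\wh q_Y)\big((1-\theta)\tau+\theta\wh\tau\big)\,d\theta .
\]
We have $|\varphi_x|\le a$. Since $\wh\tau$ is nondecreasing in $\tau$, the function $\varphi_x$ is a difference of two nonincreasing functions with values in $[-B,B]$. Both properties pass to the average
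\[
\bar\varphi_x(r):=\frac1{\sigma'(r)}\int_{[r,1]}\varphi_x\,d\nu',
\]
defined on the interval $\{\sigma'>0\}$. In particular, $\bar\varphi_x$ has total variation at most $4B$.

Define the signed measure $\mu(J):=(\wh\E-\E)[\sigma'(U)\,\ind\{U\in J\}]$, which does not depend on $x$. By Fubini's theorem, the contribution of $\nu'$ is at most
\begin{equation}\label{eq:rest}
\operatorname{diam}(\X')\,\big\|(\wh\E-\E)[\sigma'(U)\nabla g(y)]\big\|+\int\bar\varphi_x\,d\mu .
\end{equation}
By \eqref{eq:bern}, the first term has $L^p$ norm at most $ca\|\sigma\|\sqrt{p/N}\le c\|\sigma\|\Delta$.

For the second term, partition $\{\sigma'>0\}$ into $M$ intervals $J_l$ with $\int_{J_l}(\sigma')^2\le\|\sigma\|^2/M$. Let $Z_l$ be the supremum of $|\mu(J)|$ over the subintervals of $J_l$. By \eqref{eq:max} and the choice of $s$,
\[
\|Z_l\|_p\le c\|\sigma\|\sqrt{p/(MN)} .
\]
Integration by parts on each $J_l$ gives, for all $x$ at once,
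\[
\int\bar\varphi_x\,d\mu\le\sum_l\big(a+\operatorname{TV}_{J_l}(\bar\varphi_x)\big)Z_l\le(aM+4B)\max_lZ_l=6B\max_lZ_l .
\]
Finally, $\|\max_lZ_l\|_p\le M^{1/p}\max_l\|Z_l\|_p$ and $p\ge4$, which gives the bound $c\|\sigma\|\Delta$. For a single CVaR spectrum, $\nu'$ is a point mass. Then $\bar\varphi_x$ is constant, and the bound on $|g|$ is not needed.
\end{proof}

\step{Step (b) -- Halving the radius}
Set $c_1:=2ec_0$. Let $H^i_t$ and $\Phi_t$ be defined as $\wh H^i_t$ and $\wh\Phi_t$, with $\rho_\sigma$ in place of $\wh\rho_\sigma$ and with the same $e_t^i$. Call stage $t$ \emph{good} if there is $y_t\in\X_t$ such that, for all $i$ and all $\sigma\in\Sigma_i$,
\begin{equation}\label{eq:inv}
|e^i_t(\sigma)-\rho_\sigma(g^i(x_t))|\le\|\sigma\|s_{i,t},\qquad H^i_t(y_t,\sigma)\le F_\star\ind\{i=0\}+\|\sigma\|s_{i,t}.
\end{equation}
We claim that, conditionally on any history for which stage $t$ is good, stage $t+1$ is good with probability at least $1-3\sum_ie^{-p_{i,t}}$.

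Fix such a history. Lemma \ref{lem:emp} applies to $g^i$ on $\X_t$ with $B=B_i$, $M=2^t$, $N=N_t$ and $p=p_{i,t}$. For these values, $c_0\Delta=\ve_{i,t}/(2e)$. By Markov's inequality, a nonnegative variable whose $L^p$ norm is at most $1/e$ exceeds one with probability at most $e^{-p}$.

By \eqref{eq:inv}, $\Phi_t(y_t,F_\star)\le32$. Let $\lambda^\circ\le F_\star$ be the smallest $\lambda$ with $\min_{\X_t}\Phi_t(\cdot,\lambda)\le32$, and let $y^\circ$ be the minimizer at $\lambda^\circ$. By continuity,
\begin{equation}\label{eq:pop}
\Phi_t(y^\circ,\lambda^\circ)=\min_{x\in\X_t}\Phi_t(x,\lambda^\circ)=32 .
\end{equation}
The pair $(y^\circ,\lambda^\circ)$ is determined by the history. Apply Lemma \ref{lem:emp}(i) to $y^\circ$ and $x_t$. Except with probability $\sum_ie^{-p_{i,t}}$, we get $\wh\Phi_t(y^\circ,\lambda^\circ)\le33$. The subproblem is then feasible and $\lambda_t\le\lambda^\circ$, so
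\begin{equation}\label{eq:emp}
\wh\Phi_t(x_{t+1},\lambda^\circ)\le33 .
\end{equation}

For each $i$, $\sigma\in\Sigma_i$ and $y\in\X_t$, take $v$ from Lemma \ref{lem:emp}(ii) and define
\[
\ell(x):=\frac{H^i_t(y,\sigma)+\langle v,x-y\rangle-\lambda^\circ\ind\{i=0\}-\|\sigma\|s_{i,t}}{\|\sigma\|\ve_{i,t}}+\frac{32\|x-x_t\|^2}{r_t^2}.
\]
The pointwise supremum of these functions is $\Phi_t(\cdot,\lambda^\circ)$. By \eqref{eq:pop} and compactness, finitely many of them have a maximum that exceeds $31$ everywhere on $\X_t$. The minimax theorem gives a convex combination $\Psi$ of these finitely many functions with
\[
\Psi\ge31\ \text{ on }\X_t,\qquad\Psi(y^\circ)\le32 .
\]
This combination is chosen without reference to the new samples.

For a function $\ell$ with index $i$, parts (i) and (ii) of the lemma together give
\[
\Big\|\sup_{x\in\X_t}\big[\ell(x)-\wh\Phi_t(x,\lambda^\circ)\big]^+\Big\|_{p_{i,t}}\le1/e .
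\]
Here (i), applied to $y$ and $x_t$, replaces $H_t^i(y,\sigma)$ by $\wh H_t^i(y,\sigma)$, and (ii) moves from $y$ to $x$. By Minkowski's inequality, the same bound holds for any convex combination of functions with the same index $i$. Group the terms of $\Psi$ by index and apply Markov's inequality to each group. Except with probability $\sum_ie^{-p_{i,t}}$, we get $\Psi\le\wh\Phi_t(\cdot,\lambda^\circ)+1$ on $\X_t$. Then \eqref{eq:emp} gives $\Psi(x_{t+1})\le34$.

Since $\Psi$ is an affine function plus $32\|x-x_t\|^2/r_t^2$,
\[
31\le\Psi\Big(\frac{y^\circ+x_{t+1}}2\Big)\le\frac{32+34}2-\frac{8\|y^\circ-x_{t+1}\|^2}{r_t^2}.
\]
Thus $\|y^\circ-x_{t+1}\|\le r_t/2$, that is, $y^\circ\in\X_{t+1}$.

Finally, condition on $x_{t+1}$ and apply Lemma \ref{lem:emp}(i) to the second batch. Except with probability $\sum_ie^{-p_{i,t}}$, the quantity
\[
\big[e^i_{t+1}(\sigma)-\rho_\sigma(g^i(x_{t+1}))\big]-\big[e^i_t(\sigma)-\rho_\sigma(g^i(x_t))\big]
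\]
has absolute value at most $\|\sigma\|\ve_{i,t}$ for all $i$ and $\sigma\in\Sigma_i$. This quantity equals $H^i_{t+1}(x,\sigma)-H^i_t(x,\sigma)$ for every $x$. By \eqref{eq:pop},
\[
H^i_t(y^\circ,\sigma)\le F_\star\ind\{i=0\}+\|\sigma\|(s_{i,t}+32\ve_{i,t}).
\]
As $s_{i,t+1}=s_{i,t}+33\ve_{i,t}$, both parts of \eqref{eq:inv} hold at stage $t+1$ with $y_{t+1}=y^\circ$. This proves the claim.

\step{Step (c) -- Summing over the stages}
By Lemma \ref{lem:emp}(iii), stage $0$ is good with $y_0=x_\star$, except with probability $\sum_ie^{-p_{i,0}}$. An unbounded CVaR objective needs one remark. Adding a constant to the number $e_0^0(\sigma)$ shifts each $\lambda_t$ and changes no $x_t$. In that case we may therefore analyze the algorithm with $e^0_0(\sigma)=\rho_\sigma(g^0(x_0))$, and part (iii) is not needed for $i=0$.

All stages are thus good except with probability at most
\[
\sum_i\delta_ie^{-4}\Big(1+3\sum_{t\ge0}e^{-t}\Big)\le\sum_i\delta_i .
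\]
On this event, \eqref{eq:inv} and $\|x_T-y_T\|\le R/K$ give
\[
\rho_\sigma(g^i(x_T))-\kappa_i(\sigma)\le F_\star\ind\{i=0\}+2\|\sigma\|s_{i,T}+C_iR/K .
\]
Moreover,
\[
s_{i,T}\le cB_i\sum_{t\ge0}2^{-t/8}\sqrt{p_{i,t}/K}\le cB_i\sqrt{\log(e/\delta_i)/K}.
\]
This proves \eqref{eq:main}. The number of samples is at most $K+2K/(1-2^{-1/4})+2T\le16K$. \qed

\subsection{Optimality of the sample complexity}

Fix the risk levels, tolerances $\ve_0,\dots,\ve_m\in(0,1/10]$, and $\delta\in(0,1/16]$. Consider the instances of $\PC$, in any dimension, that satisfy Assumption \ref{as:2} with $C_i,D_i,R\le1$. Say that $K$ samples \emph{suffice} if some algorithm, given $K$ samples from any such instance, returns with probability at least $1-\delta$ a point $\wh x\in\X$ with
\[
F(\wh x)-F_\star\le\ve_0,\qquad G^i(\wh x)\le\ve_i\quad(i=1,\dots,m).
\]
The algorithm may inspect each sampled function in full.

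\begin{proposition}\label{prop:lower}
There is a universal constant $c_2$ such that
\[
\sum_{i=0}^me^{-K\tau_i\ve_i^2/c_2}\le\delta\quad\Longrightarrow\quad K\text{ samples suffice}\quad\Longrightarrow\quad\sum_{i=0}^me^{-200K\tau_i\ve_i^2}\le\delta .
\]
\end{proposition}

\begin{proof}
For the first implication, apply Theorem \ref{thm:2} with $\lfloor K/16\rfloor$ in place of $K$ and with $\delta_i=e^{-K\tau_i\ve_i^2/c_2}$. Since $\delta_i\le1/16$, we have $K\ge c_2$ and $\log(e/\delta_i)\le2K\tau_i\ve_i^2/c_2$. A large enough $c_2$ gives the required tolerances.

The second implication uses the classical second-moment argument for testing against a mixture.

\step{A testing bound}
Under $\mathbb P$, let $\omega=(\xi_0,\dots,\xi_m)$ have independent Bernoulli coordinates with means $\tau_i/2$. Let $\mathbb P_i$ change only the mean of $\xi_i$, to $\tau_i(1/2+\theta_i)$, where $0<\theta_i\le1/2$. Then $\CVaR_{1-\tau_i}[\xi_i]$ equals $1/2$ under $\mathbb P$ and $1/2+\theta_i$ under $\mathbb P_i$.

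Suppose an event $\mathcal E$, determined by $K$ samples and independent randomness, has $\mathbb P(\mathcal E)\le\delta$ and $\mathbb P_i(\mathcal E)\ge1-\delta$ for all $i$ in a set $\mathcal I$. Under $\mathbb P$, the likelihood ratios $\mathcal L_i$ of the $K$ samples are independent. They have mean one and second moment at most $e^{a_i}$, where $a_i:=4K\tau_i\theta_i^2$. Put $Z:=\sum_{i\in\mathcal I}e^{-a_i}$ and $\mathcal L:=Z^{-1}\sum_{i\in\mathcal I}e^{-a_i}\mathcal L_i$. The variance of $\mathcal L$ is at most $1/Z$, so
\[
1-2\delta\le\E[(\mathcal L-1)\ind_{\mathcal E}]\le\sqrt{\delta/Z}.
\]
Hence $Z\le2\delta$.

\step{The constraints}
Take $\X=[0,1]$, $f_\omega(x)=-4\ve_0x$, $g^i_\omega(x)=x(\xi_i-1/2)$ and $\theta_i=2\ve_i$. Success requires $\wh x\ge3/4$ under $\mathbb P$, and $\wh x\le1/2$ under each $\mathbb P_i$ with $i\ge1$. Therefore $\sum_{i\ge1}e^{-16K\tau_i\ve_i^2}\le2\delta$.

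\step{The objective}
Take $\X=[0,1]$, $f_\omega(x)=x(\xi_0-1/2-2\ve_0)$, $g^i_\omega=0$ for $i\ge1$, and $\theta_0=5\ve_0$. Success requires $\wh x\ge1/2$ under $\mathbb P$, and $\wh x\le1/3$ under $\mathbb P_0$. Therefore $e^{-100K\tau_0\ve_0^2}\le2\delta$.

\medskip
Together these give $\sum_{i=0}^me^{-100K\tau_i\ve_i^2}\le4\delta$. Squaring and using $16\delta^2\le\delta$ completes the proof.
\end{proof}

With a common tail probability $\tau$ and a common tolerance $\ve$, the sample complexity of $\PC$ is thus
\[
\Theta\Big(\frac{\log((m+1)/\delta)}{\tau\ve^2}\Big).
\]
The same instances show that the order of Theorem \ref{thm:1} is optimal. For equal tolerances, they satisfy Assumption \ref{as:1} with $B=1$, $P\le2$ and $\|z_\star\|_1\le2$. The variable $F(\wh x)-F_\star+3\max_i[G^i(\wh x)]^+$ is then nonnegative, and it dominates both the suboptimality and the largest violation. If the expected suboptimality and $\E\max_i[G^i(\wh x)]^+$ are both at most $\ve/64$, Markov's inequality gives success with probability at least $15/16$. This forces $K\ge\log(16(m+1))/(200\tau\ve^2)$.

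\section{Conclusions and future work}\label{sec:conc}

The sample cost of risk aversion in $\PC$ is linear in the inverse tail probability and logarithmic in the number of constraints. An online method attains this cost under the assumptions of Madavan and Bose. A batch method attains it for each function separately, with high probability and without a constraint qualification, and its guarantee extends to law-invariant convex risk measures.

Two questions remain. First, Algorithm \ref{alg:2} needs a radius and stores its batches, and we have bounded its number of samples but not its running time. We do not know whether an online method can match Theorem \ref{thm:2} without logarithmic losses. Second, our lower bound concerns solutions of bounded size, so it does not determine the best dependence on $P$ and $\|z_\star\|_1$ in Theorem \ref{thm:1}.

\end{document}
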